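# Optimal Error Bounds for Sparse Random Projections of Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random projection can shrink the matrix variable of a semidefinite program (SDP) from order $n$ to order $k$. Guedes-Ayala, Poirion, Schewe and Takeda bound the resulting loss by $\epsilon$ times a weighted sum of the Frobenius norms of the data. We show that this bound misses a trace term, and that the trace term alone suffices when there are few constraints. For $m$ constraints and a projector of density $\gamma$, we prove the corrected bound as soon as $\gamma k\gtrsim\epsilon^{-2}\ln(1+\epsilon^2m)$, whatever $n$ and the ranks of the data. In particular, $\gamma k\gtrsim m$ allows $\epsilon=0$. The loss is then $O(1/(\gamma k))$ times the product of the traces of the primal solution and the dual slack. If $\gamma k\gtrsim m\ln k$, this improves to $O(1/k)$. For fixed density, both the dimension and the rate are optimal among all data-independent projections.

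## 1. Introduction

Random projections (RPs) replace a large optimization problem by a smaller one of the same type. They have been used to aggregate the constraints of linear and conic programs [12, 15, 18] and to reduce the number of variables of quadratic programs [5]. The analysis usually projects an optimal solution and checks, with the Johnson–Lindenstrauss Lemma (JLL), that each constraint remains almost satisfied. This gives errors of order $k^{-1/2}$, up to logarithms.

In semidefinite programming, the order of the matrix variable is a main obstacle for interior point methods. Bluhm and Stilck França [3] reduce it with the map $A\mapsto PAP^\top$. They obtain error $\epsilon$ relative to the nuclear norms of the data with $k=O(\epsilon^{-2}\ln R)$, where $R$ is the sum of the ranks involved. Guedes-Ayala, Poirion, Schewe and Takeda [8] study this map for a projector of density $\gamma$. Their main result [8, Theorem 11] bounds the loss in optimal value by

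$$3\epsilon\operatorname{Tr}(X^*)\Big(\|C\|_F+\sum_{i=1}^m|z_i^*|\,\|A_i\|_F\Big),\tag{1}$$

where $X^*$ solves the original problem and $z^*$ solves the projected dual. The stated failure probability is $8\operatorname{rank}(X^*)\big(\operatorname{rank}C+\sum_i\operatorname{rank}A_i\big)e^{-c\epsilon^2k^5\gamma^4}$. As we show in Section 6, this statement needs a correction, even if $k^5$ is replaced by $k$. The reason is that $PAP^\top$ has mean $\operatorname{Tr}(A)I/k$, which $\|A\|_F$ does not control.

This bias is known in eigenvalue sketching, through the work of Needell, Swartworth and Woodruff [13] and of Swartworth and Woodruff [16]. It is also shown in [13] that a sketch of order $O(1/\epsilon)$ detects an eigenvalue below $-\epsilon\|S\|_*$ in one fixed matrix $S$. That is the closest precedent for our rate $1/k$. In an SDP, however, the relevant matrix is the dual slack, which is chosen after $P$ is drawn, so a uniform statement is needed.

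In this paper we replace (1) by

$$\operatorname{Tr}(X^*)\Big[\alpha\Big(\operatorname{Tr}\big(C-\textstyle\sum_iz_i^*A_i\big)\Big)_++\epsilon\Big(\|C\|_F+\sum_i|z_i^*|\,\|A_i\|_F\Big)\Big].$$

This holds with $\alpha=O(1/(\gamma k))$ when $\gamma k\gtrsim\epsilon^{-2}\ln(1+\epsilon^2m)$. One more factor $\ln k$ in the hypothesis gives $\alpha=O(1/k)$. Once $\gamma k\gtrsim m$, the whole of the error (1) can be dropped, and we also get a criterion for exact feasibility of the projected problem. A similar function of $\epsilon$ and $m$ governs the optimal embedding of point sets [1, 9], where the map may depend on the data.

Section 2 sets up the projected problem. Section 3 shows that a sparse projector detects negative eigenvalues uniformly over a space of matrices. Section 4 derives the feasibility and optimality bounds, and Section 5 discusses their cost. Section 6 gives the counterexample and the lower bounds.

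## 2. The Projected Semidefinite Program

Let $C,A_1,\dots,A_m$ be symmetric $n\times n$ matrices, with $m\ge1$. Following [8], we fix bounds $lb_i\le ub_i$ on the dual variables and consider

$$\begin{aligned}\min\ \ &\langle C,X\rangle+\textstyle\sum_i(\bar\lambda_i\,ub_i-\underline\lambda_i\,lb_i)\\ \text{s.t. }\ &\langle A_i,X\rangle+\bar\lambda_i-\underline\lambda_i=b_i\quad(i=1,\dots,m),\\ &X\succeq0,\quad\bar\lambda,\underline\lambda\ge0.\end{aligned}\tag{$\mathcal P_\lambda$}$$

Setting $\bar\lambda=\underline\lambda=0$ gives the standard problem $(\mathcal P)$. The two have the same value whenever $(\mathcal P)$ has no duality gap and has a dual optimum within the bounds.

Replacing every data matrix $A$ by $PAP^\top$, where $P\in\mathbb R^{k\times n}$, gives the projected problems $(\mathcal{RP}_\lambda)$ and $(\mathcal{RP})$. The dual of the former is

$$\max\Big\{b^\top z:\ P\big(C-\textstyle\sum_iz_iA_i\big)P^\top\succeq0,\ \ lb\le z\le ub\Big\}.\tag{$\mathcal{RD}_\lambda$}$$

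We assume that $(\mathcal P_\lambda)$ has an optimal solution. We write $\sigma$ for optimal values and set $\Delta=\sigma(\mathcal{RP}_\lambda)-\sigma(\mathcal P_\lambda)$. This quantity depends on $P$ only through its row space.

**Proposition 1.** *Problem $(\mathcal{RD}_\lambda)$ has an optimal solution. For every such solution $z^*$ and every optimal $X^*$ of $(\mathcal P_\lambda)$,*

$$0\le\Delta\le-\Big\langle C-\sum_iz_i^*A_i,\ X^*\Big\rangle.$$

*Proof.* The lifting $Y\mapsto P^\top YP$ preserves feasibility and objective value, so $\Delta\ge0$. Thus $(\mathcal{RP}_\lambda)$ is bounded below. It is also strictly feasible, so its dual optimum is attained with no gap. Substituting the constraints satisfied by $X^*$ gives

$$b^\top z^*=\langle C,X^*\rangle+\sum_iz_i^*(\bar\lambda_i^*-\underline\lambda_i^*)-\Big\langle C-\sum_iz_i^*A_i,X^*\Big\rangle.$$

The first two terms add up to at most $\sigma(\mathcal P_\lambda)$. ∎

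It therefore suffices to show that a combination $S$ of the data with $PSP^\top\succeq0$ is itself almost positive semidefinite (psd).

## 3. Uniform Properties of Sparse Sub-gaussian Random Projections

We use the projector of [5, 8]:

$$P_{ij}=\delta_{ij}g_{ij}/\sqrt s,\qquad s=\gamma k,\qquad\gamma\in(0,1].$$

The $\delta_{ij}$ are Bernoulli$(\gamma)$, the $g_{ij}$ are standard normal, and all are independent. Thus $s$ is the expected number of nonzeros per column. We put $G=\sqrt kP$. The symbols $c,c_i,K,K',K_i,\mathcal C$ denote positive universal constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

The proofs use a compressed projector. Given an integer $1\le L\le k$, let $r=\lfloor k/L\rfloor$ and fix disjoint sets $B_1,\dots,B_r$ of $L$ row indices. Let $U\in\mathbb R^{r\times k}$ have entries $U_{ai}=\eta_i/\sqrt L$ for $i\in B_a$ and zero otherwise, where the $\eta_i$ are independent random signs. Define

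$$Q=UG,\qquad\Phi(A)=QAQ^\top-\operatorname{Tr}(A)I.$$

Then $UU^\top=I$. The entries of $Q$ are independent copies of $\sqrt V\,g$, where $g$ is standard normal and $V\sim\mathrm{Bin}(L,\gamma)/(\gamma L)$ is independent of $g$. If $\gamma L\ge\nu\ge1$, then

$$\mathbb EV=1,\qquad\operatorname{Var}V\le1/\nu,\qquad\mathbb EV^4\le15.\tag{2}$$

We begin with a single row.

**Lemma 1.** *There are universal constants $\nu\ge1$ and $c_0\in(0,1)$ with the following property. Let $q$ have independent coordinates distributed as $\sqrt V\,g$, with $V\ge0$ satisfying (2). Then for every symmetric $S$ and every vector $v$,*

$$\mathbb P\big[\,q^\top Sq\le\operatorname{Tr}S-c_0\|S\|_F\ \text{ and }\ |\langle q,v\rangle|\ge c_0\|v\|\,\big]\ge c_0.$$

*This includes the standard Gaussian case $V=1$.*

*Proof.* We may assume $\|S\|_F=\|v\|=1$. The variable $\xi=q^\top Sq-\operatorname{Tr}S$ is centred, and $\mathbb E\xi^2\ge2$ because $\mathbb Eq_1^4\ge3$. For independent standardized coordinates with bounded eighth moments, the fourth moment of a centred quadratic form is $O(\|S\|_F^4)$ [2, Lemma B.26]. Hölder's inequality then gives $\mathbb E\xi_-=\frac12\mathbb E|\xi|\ge c$. By the Paley–Zygmund inequality, $\mathbb P[\xi\le-c_1]\ge c_1$ for some $c_1$ independent of $\nu$.

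Given the variables $V_j$, the sum $\langle q,v\rangle$ is normal with variance $\sum_jv_j^2V_j$. By Chebyshev's inequality, this variance is below $1/2$ with probability at most $4/\nu$. Hence $\mathbb P[|\langle q,v\rangle|<c_0]\le4/\nu+2c_0$. Take $\nu=16/c_1$ and $c_0=c_1/4$. ∎

Call $q$ *good for $S$* if $q^\top Sq\le\operatorname{Tr}S-c_0\|S\|_F$. The next lemma applies the small-ball method of Koltchinskii and Mendelson [10]. From now on, $\mathcal L$ is a fixed linear space of symmetric matrices of dimension at most $d$, where $d\ge1$.

**Lemma 2.** *There is a constant $K_1\ge1$ such that the following holds. Let $M$ be a fixed matrix with at most $\ell$ columns. Let $q_1,\dots,q_t$ be independent copies of the vector in Lemma 1, with $t\ge K_1(d+\ell)$. With probability at least $1-e^{-c_0^2t/8}$, for all $S\in\mathcal L$ and all $v\in\operatorname{range}(SM)$, at least $c_0t/2$ of the $q_a$ are good for $S$ and satisfy $|\langle q_a,v\rangle|\ge c_0\|v\|$.*

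*Proof.* Consider the sets $\{q:q^\top Sq\le\theta_1,\ \langle q,SMw\rangle^2\ge\theta_2\}$. Membership is decided by two polynomial inequalities of degree at most four in the parameters $(S,w,\theta_1,\theta_2)$. A class defined by a bounded number of inequalities of bounded degree in $p$ parameters has VC dimension $O(p)$ [7, Theorem 2.2]. Here $p\le d+\ell+2$.

The expected maximal difference between empirical frequency and probability over the class is therefore $O(\sqrt{(d+\ell)/t})$ [17, Theorem 8.3.23]. This is at most $c_0/4$ for large $K_1$. By the bounded differences inequality, the maximal difference exceeds $c_0/2$ with probability at most $e^{-c_0^2t/8}$. Now apply Lemma 1. ∎

We say that a matrix $Q$ with $r$ rows is *$K$-faithful on $\mathcal L$* if, for all $S\in\mathcal L$ and $\mu\in\mathbb R$,

$$QSQ^\top+\mu I\succeq0\quad\Longrightarrow\quad T:=\operatorname{Tr}S+\mu\ge0\ \text{ and }\ S\succeq-\frac{KT}{r}I.$$

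The following proposition is the central step. It subtracts a psd matrix from $S$ by a random Schur complement, and uses the remaining rows to show that what is left has small norm.

**Proposition 2.** *There is a constant $K_2\ge2$ such that the following holds. Let $s\ge K_2d$ and $L=\lceil\nu/\gamma\rceil$. With probability at least $1-8e^{-s/K_2}$, the matrix $Q$ is $K_2$-faithful on $\mathcal L$, and the conclusion above also includes $\|S\|_F\le K_2T$.*

*Proof.* For large $K_2$ we have $s/(4\nu)\le r\le s$. Set $t=\lfloor r/(6K_1)\rfloor$ and $\ell=\lfloor t/(3K_1)\rfloor$. Both are of order $r$, and $\ell\ge\max(d,32)$.

*Step 1: auxiliary randomness.* Draw $j_1,\dots,j_\ell$ independently and uniformly from $\{1,\dots,r\}$, and let $J$ be the set of their values. Let $I_1$ consist of the first $t$ indices outside $J$, and let $I_2$ consist of all remaining indices. Then $|I_2|\ge r/2$. Draw also an $n\times\ell$ standard Gaussian matrix $\Omega$. Subscripts on $Q$ select rows, and $q_a$ is its $a$-th row.

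Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds in both of these cases:

- for the rows in $I_1$, with $M=[\Omega,\ Q_J^\top]$;
- for the rows in $I_2$, with $M=Q_{J\cup I_1}^\top$.

Given $J$, the tested rows are independent of $M$ in each case. Moreover $t\ge K_1(d+2\ell)$ and $|I_2|\ge K_1(d+\ell+t)$. Hence $\mathbb P[\mathcal E^c]\le2e^{-c_0^2t/8}$. By Markov's inequality, $\mathbb P[\mathcal E\mid Q]>3/4$ outside a set of matrices $Q$ of probability at most $8e^{-c_0^2t/8}$.

Fix $Q$ outside this set, and fix $S\in\mathcal L$ and $\mu$ with $H=QSQ^\top+\mu I\succeq0$. Only the draws $j_i$ and $\Omega$ remain random. Let $\mathcal G$ index the rows that are good for $S$. Since $\mathcal E$ can occur, $\mathcal G$ is nonempty. For $a\in\mathcal G$ we have $0\le H_{aa}\le T-c_0\|S\|_F$. This proves $T\ge0$ and the Frobenius bound.

*Step 2: a Schur complement.* Write $H_{aa'}=\langle f_a,f_{a'}\rangle$. Let $\Pi$ project onto the orthogonal complement of $\{f_j:j\in J\}$, and let $H_{JJ}^+$ denote the pseudoinverse. Define

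$$\widetilde S=S-SQ_J^\top H_{JJ}^+Q_JS\preceq S.$$

For distinct $a,a'\notin J$,

$$q_a^\top\widetilde Sq_{a'}=H_{aa'}-H_{aJ}H_{JJ}^+H_{Ja'}=\langle\Pi f_a,\Pi f_{a'}\rangle.\tag{3}$$

Put $\tilde f_a=f_a$ for $a\in\mathcal G$ and $\tilde f_a=0$ otherwise, so that $\|\tilde f_a\|^2\le T$. Let

$$\rho=\max_{u\in[-1,1]^r}\Big\|\Pi\sum_au_a\tilde f_a\Big\|=\max_{\|w\|\le1,\ \Pi w=w}\ \sum_a|\langle\tilde f_a,w\rangle|.$$

Every $w$ in the last maximum is orthogonal to all the $\tilde f_{j_i}$. Symmetrization and contraction [11, Chapters 4 and 6], with new random signs $\tau_i$, give

$$\frac{\mathbb E\rho}{r}\le\mathbb E\sup_{\|w\|\le1}\Big(\frac1r\sum_a|\langle\tilde f_a,w\rangle|-\frac1\ell\sum_i|\langle\tilde f_{j_i},w\rangle|\Big)\le\frac2\ell\,\mathbb E\Big\|\sum_i\tau_i\tilde f_{j_i}\Big\|\le2\sqrt{\frac T\ell}.$$

*Step 3: a test vector.* Let $x$ be a unit eigenvector of $\widetilde S$ for an eigenvalue of largest modulus. Let $\Pi'$ project onto $\operatorname{range}(\widetilde SQ^\top)$, which has dimension at most $r$. Neither depends on $\Omega$. For $y=\Omega\Omega^\top x/\ell$ we have $\langle x,y\rangle\sim\chi^2_\ell/\ell$ and

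$$\mathbb E_\Omega\|\Pi'y\|^2=(1+1/\ell)\|\Pi'x\|^2+\operatorname{Tr}(\Pi')/\ell\le3r/\ell.$$

By the Markov and Chebyshev inequalities, each of the bounds

$$\rho^2\le64r^2T/\ell,\qquad\|\Pi'y\|^2\le12r/\ell,\qquad\langle x,y\rangle\ge1/2\tag{4}$$

holds with probability at least $3/4$. We can therefore fix an outcome for which $\mathcal E$ and all three bounds hold.

*Step 4: bounding $\widetilde S$.* Let $u_a=\operatorname{sign}\langle q_a,\widetilde Sy\rangle$ for $a\in I_1\cap\mathcal G$, and $u_a=0$ otherwise. Set $v=\widetilde SQ^\top u$. The vector $\widetilde Sy$ lies in $\operatorname{range}(S[\Omega,Q_J^\top])$ and has norm at least $\|\widetilde S\|/2$. The first part of $\mathcal E$ gives

$$\frac{c_0^2t}{4}\|\widetilde S\|\le\sum_{a\in I_1\cap\mathcal G}|\langle q_a,\widetilde Sy\rangle|=\langle v,y\rangle\le\|v\|\,\|\Pi'y\|.$$

The vector $v$ lies in $\operatorname{range}(SQ_{J\cup I_1}^\top)$. The second part of $\mathcal E$ and (3) give

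$$\frac{c_0^2r}{4}\|v\|\le\sum_{a\in I_2\cap\mathcal G}|\langle q_a,v\rangle|=\sum_{a\in I_2\cap\mathcal G}\Big|\Big\langle\Pi f_a,\ \Pi\sum_{a'}u_{a'}f_{a'}\Big\rangle\Big|\le\rho^2.$$

Combining these with (4),

$$\|\widetilde S\|\le\frac{1024\,rT}{c_0^4\,t\ell}\sqrt{\frac{12r}{\ell}}\le\frac{K_2T}{r}.$$

Since $S\succeq\widetilde S$, the proof is complete. ∎

We also need an upper bound on the fluctuation of one projected matrix.

**Lemma 3.** *Let $s\ge1$, let $L$ be arbitrary, and let $A$ be symmetric. With probability at least $1-3e^{-s}$ over $P$,*

$$\mathbb E_\eta\|\Phi(A)\|_F^2\le(40r)^2\|A\|_F^2.$$

*Proof.* Let $\|A\|_F=1$, $W=PAP^\top-\operatorname{Tr}(A)I/k$ and $\xi_a=\sum_{i\in B_a}W_{ii}$. Since $\Phi(A)=kUWU^\top$ and $k/L\le2r$,

$$\mathbb E_\eta\|\Phi(A)\|_F^2\le4r^2\Big(2\sum_{i\ne j}W_{ij}^2+\|\xi\|^2\Big).\tag{5}$$

A row of $P$ has the form $Dg/\sqrt s$, where $D=\operatorname{diag}(\delta_j)$. For symmetric $M$ with $\|M\|\le1/4$ we have $\mathbb Ee^{g^\top Mg}\le e^{\operatorname{Tr}M+2\|M\|_F^2}$. Put $x_j=\pm A_{jj}/4+\|Ae_j\|^2/8$, so that $|x_j|\le\frac38\|Ae_j\|$. Then

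$$\mathbb Ee^{\pm g^\top DADg/4}\le\mathbb Ee^{\sum_j\delta_jx_j}\le e^{\gamma\sum_j(x_j+x_j^2)}\le e^{\pm\gamma\operatorname{Tr}(A)/4+\gamma/2}.\tag{6}$$

Equivalently, $\mathbb Ee^{\pm sW_{ii}/4}\le e^{\gamma/2}$. Independence and the inequality $\cosh\sqrt{a^2+b^2}\le\cosh a\cosh b$ give $\mathbb E\cosh(s\|\xi\|/4)\le e^{s/2}$. Hence $\mathbb P[\|\xi\|>6]\le2e^{-s}$.

For a unit vector $v$, applying (6) to $vv^\top$ gives $\mathbb Ee^{s\|Pv\|^2/4}\le e^{3s/4}$. Since $x\le4e^{x/4-1}$, the variable $\|Pv\|^2$ has $L_s$ norm at most $4$. By Minkowski's inequality, $\|PM\|_F^2$ has $L_s$ norm at most $4\|M\|_F^2$ for every fixed $M$.

For a uniformly random set $F$ of rows, $\sum_{i\ne j}W_{ij}^2=4\,\mathbb E_F\|P_FAP_{F^c}^\top\|_F^2$. Applying the last bound twice, conditionally, shows that this sum has $L_s$ norm at most $64$. It exceeds $64e$ with probability at most $e^{-s}$. Substitute both bounds in (5). ∎

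Proposition 2 has $r$ of order $\gamma k$ in the denominator. To obtain $k$ instead, we process the rows one at a time. The recursion below is related to the one-vector updates of [13] and to the analysis of randomly pivoted Cholesky factorization in [4].

**Lemma 4.** *There is a constant $K_3$ such that the following holds. Let $\gamma\le1/2$, $k\ge12$ and $s\ge K_3\ln k$. Let $S$ and $\mu$ be fixed, with $\|S\|_F\le1$, $\operatorname{Tr}S+\mu=1$ and $\lambda_{\min}(S)\le-K_3/k$. Then*

$$\mathbb P[GSG^\top+\mu I\succ0]\le e^{-s/K_3}.$$

*Proof.* Write the rows of $G$ as $p_i=\gamma^{-1/2}D_ig_i$. Set $S_0=S$ and $\pi_i=p_i^\top S_{i-1}p_i+\mu$. If $\pi_i>0$, let

$$S_i=S_{i-1}-\pi_i^{-1}S_{i-1}p_ip_i^\top S_{i-1},$$

and otherwise let $S_i=S_{i-1}$. Thus $S_i\preceq S_{i-1}$. As long as they are positive, the $\pi_i$ are the pivots of Gaussian elimination on $GSG^\top+\mu I$. We must therefore bound the probability of the event $\mathcal A$ that all the $\pi_i$ are positive.

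For a mask $D=\operatorname{diag}(\delta_j)$, put $h(M)=\mu+\gamma^{-1}\sum_j\delta_jM_{jj}$. Let $v$ be determined by the first $i-1$ rows. Given those rows and $D=D_i$, the Gaussian case of Lemma 1 shows that, with probability at least $c_0$,

$$\pi_i\le h(S_{i-1})\quad\text{and}\quad\langle p_i,v\rangle^2\ge c_0^2\|Dv\|^2/\gamma.\tag{7}$$

We have $\mathbb Eh(S)=1$ and $\mathbb Eh(S)^2\le1/\gamma$. If $\mathbb P[h(S)\le0]\ge\gamma$, then (7) gives $\mathbb P[\mathcal A]\le(1-c_0\gamma)^k$, and we are done. Otherwise $\mathbb Eh(S)_-\le1$ by the Cauchy–Schwarz inequality. So $\mathbb Eh(S)_+\le2$ and $\mathbb P[h(S)>8]\le1/4$.

Let $h_j$ be $h$ without its $j$-th summand. Conditioning on $\delta_j=0$ shows that $\mathbb P[h_j(S)>8]\le1/2$. The event $F_j=\{\delta_j=1,\ h_j(S)\le8\}$ thus has probability at least $\gamma/2$. On $F_j$,

$$h(S_{i-1})\le8+(S_{i-1})_{jj}/\gamma.\tag{8}$$

Split the rows into three consecutive phases, each with at least $k/4$ rows. If adapted variables $Z_i\in[0,1]$ have conditional means at least $c_0\gamma/2$, then the Chernoff bound over one phase gives

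$$\mathbb P\Big[\sum_iZ_i<c_0s/16\Big]\le e^{-c_0s/64}.\tag{9}$$

*Phase 1: the diagonal becomes small.* At most $\gamma^{-2}\le k^2$ indices satisfy $S_{jj}>\gamma$. For each of them, take $v=S_{i-1}e_j$ and let $Z_i$ indicate that both $F_j$ and (7) hold. Suppose that $\mathcal A$ holds, $Z_i=1$ and $y=(S_{i-1})_{jj}>\gamma$. Then $\pi_i\le9y/\gamma$ and $\langle p_i,v\rangle^2\ge c_0^2y^2/\gamma$, so this entry drops by at least $c_0^2y/9$.

For large $K_3$ we have $e^{-c_0^3s/144}\le1/k\le\gamma$. Hence, on $\mathcal A$ and outside the exceptional events in (9), all diagonal entries are at most $\gamma$ after this phase.

*Phase 2: the negative direction grows.* Let $x$ be a unit eigenvector for $\lambda_{\min}(S)$, and put $a_i=-x^\top S_ix\ge K_3/k$. Take $v=S_{i-1}x$, so that $\|v\|\ge a_{i-1}$. Let $Z_i=\sum_jv_j^2\mathbf 1_{F_j}/\|v\|^2$ if (7) holds, and $Z_i=0$ otherwise. Its conditional mean is at least $c_0\gamma/2$.

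Assume that $\mathcal A$ holds and Phase 1 succeeded. If $Z_i>0$, then $\pi_i\le9$ by (8). So the numbers $\beta_i=c_0^2a_i/(9\gamma)$ satisfy $\beta_i\ge\beta_{i-1}(1+\beta_{i-1}Z_i)$. For the increasing function $\psi(\beta)=\ln\beta-1/\beta$ and $Z\in[0,1]$,

$$\psi\big(\beta(1+\beta Z)\big)-\psi(\beta)=\ln(1+\beta Z)+\frac{Z}{1+\beta Z}\ge\frac{(\beta+1)Z}{1+\beta Z}\ge Z.$$

Outside the exceptional event in (9), $\psi(\beta_i)$ therefore gains at least $c_0s/16$. Also $1/\beta_i\le9s/(c_0^2K_3)\le c_0s/32$. So the phase ends with $a_i\ge(K_3/k)e^{c_0s/32}\ge4k+1$.

*Phase 3: a nonpositive pivot appears.* Since $a_0\le1$, there is now a unit vector $w$ with $S_i\preceq S-4k\,ww^\top$. The variable $\|Dw\|^2\in[0,1]$ has mean $\gamma$, so it is at least $\gamma/2$ with probability at least $\gamma/2$. Also $\mathbb P[h(S)>2k]\le1/(4k^2\gamma)\le\gamma/4$.

Each remaining row thus has $h(S_{i-1})\le0$ with conditional probability at least $\gamma/4$. By (7), it has a nonpositive pivot with conditional probability at least $c_0\gamma/4$. Altogether,

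$$\mathbb P[\mathcal A]\le(k^2+1)e^{-c_0s/64}+e^{-c_0s/16}\le e^{-s/K_3}.\qquad∎$$

**Proposition 3.** *There is a constant $K_4$ such that, if $\gamma\le1/2$, $k\ge12$ and $s\ge K_4d\ln k$, then $G$ is $K_4$-faithful on $\mathcal L$ with probability at least $1-e^{-s/K_4}$. The same holds for $Q$ with $L=1$.*

*Proof.* Let $\mathcal N$ be a $k^{-2}$-net of the Frobenius unit ball of $\mathcal L$, with at most $(3k^2)^d$ points. We use three events:

- The conclusion of Proposition 2 holds.
- Lemma 3 holds with $L=1$ for an orthonormal basis of $\mathcal L$. In this case the signs do not affect the norm.
- Every $S^\circ\in\mathcal N$ with $GS^\circ G^\top+(1-\operatorname{Tr}S^\circ)I\succ0$ has $\lambda_{\min}(S^\circ)>-K_3/k$.

By Lemma 4, the total failure probability is at most $8e^{-s/K_2}+3de^{-s}+(3k^2)^de^{-s/K_3}\le e^{-s/K_4}$.

Let $S\in\mathcal L$ satisfy $GSG^\top+\mu I\succeq0$. Compression by $U$ preserves this inequality, so $\|S\|_F\le K_2T$. If $T=0$, then $S=0$. Otherwise rescale so that $T=1/K_2\le1/2$, and write $S=S^\circ+R$ with $S^\circ\in\mathcal N$ and $\|R\|_F\le k^{-2}$.

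The second event gives $\|GRG^\top-\operatorname{Tr}(R)I\|\le40\sqrt d/k<1/2$. Therefore

$$GS^\circ G^\top+(1-\operatorname{Tr}S^\circ)I=(GSG^\top+\mu I)-\big(GRG^\top-\operatorname{Tr}(R)I\big)+(1-T)I\succ0.$$

The third event now gives $\lambda_{\min}(S)\ge-(K_3+1)/k=-K_2(K_3+1)T/k$. ∎

## 4. Sharp Feasibility and Optimality Bounds

For $\epsilon\in(0,1]$ define

$$\kappa=\kappa(\epsilon,m)=\frac{\ln(1+\epsilon^2m)}{\epsilon^2},\qquad\kappa(0,m)=m.$$

Note that $\ln2\le\kappa\le m$. Throughout this section, $\epsilon\in[0,1]$, the universal constant $\mathcal C$ is sufficiently large, and

$$\gamma k\ge\mathcal C\kappa,\qquad\alpha=\begin{cases}\mathcal C/k&\text{if }\gamma k\ge\mathcal C\kappa\ln k,\\ \mathcal C/(\gamma k)&\text{otherwise.}\end{cases}\tag{10}$$

Put $A_0=C$. We pass from low-dimensional spaces to any number of constraints by Maurey's sampling argument [14].

**Lemma 5.** *Assume (10). With probability at least $1-e^{-\gamma k/\mathcal C}$, the following holds for all $\zeta\in\mathbb R^{m+1}$. If $S=\sum_{i=0}^m\zeta_iA_i$ satisfies $PSP^\top\succeq0$, then*

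$$S\succeq-\Big(\alpha(\operatorname{Tr}S)_++\epsilon\sum_{i=0}^m|\zeta_i|\,\|A_i\|_F\Big)I.\tag{11}$$

*Proof.* Take $L=1$ if $\gamma\le1/2$ and $s\ge\mathcal C\kappa\ln k$. Otherwise take $L=\lceil\nu/\gamma\rceil$. Let $K=\max(K_2,K_4)$. In both cases $K/r\le\alpha$. By Propositions 2 and 3, $Q$ is $K$-faithful on any fixed space of dimension $O(\kappa)$ with probability at least $1-8e^{-s/K}$. Note also that $PSP^\top\succeq0$ implies $QSQ^\top\succeq0$.

Set $d=\lceil(82K/\epsilon)^2\rceil$, with $d=\infty$ if $\epsilon=0$. If $d>m$, then $\epsilon^2m\le(82K)^2$, so $m+1=O(\kappa)$. Faithfulness on the span of all the data, with $\mu=0$, gives (11).

Suppose now that $d\le m$. Then $d\le K'\kappa$ and

$$\ln(m+1)\le\ln\binom{m+1}{d}\le d\ln(2em/d)\le K'\kappa.$$

Consider the following two properties of $P$:

- With probability greater than $1/2$ over $\eta$, the matrix $Q$ is $K$-faithful on every span of $d$ data matrices.
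- The conclusion of Lemma 3 holds for every $A_i$.

By Markov's inequality and a union bound, they fail with probability at most

$$16\binom{m+1}{d}e^{-s/K}+3(m+1)e^{-s}\le e^{-s/\mathcal C}.$$

Fix $P$ with both properties. Let $PSP^\top\succeq0$, and normalize so that $\sum_i|\zeta_i|\|A_i\|_F=1$. Draw $d$ independent matrices, each equal to $\operatorname{sign}(\zeta_i)A_i/\|A_i\|_F$ with probability $|\zeta_i|\|A_i\|_F$. Let $S'$ be their average and let $R=S-S'$. Averaging over the draws and over $\eta$,

$$\mathbb E\|R\|_F^2\le1/d,\qquad\mathbb E\|\Phi(R)\|_F^2\le(40r)^2/d.$$

So there is an outcome in which $\|R\|_F\le2/\sqrt d$, $\|\Phi(R)\|_F\le80r/\sqrt d$, and $Q$ is $K$-faithful on a space containing $S'$. For $\mu=\operatorname{Tr}R+80r/\sqrt d$,

$$QS'Q^\top+\mu I=QSQ^\top-\Phi(R)+\frac{80r}{\sqrt d}I\succeq0.$$

Since $\operatorname{Tr}S'+\mu=\operatorname{Tr}S+80r/\sqrt d$, faithfulness yields

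$$\lambda_{\min}(S)\ge-\frac Kr\operatorname{Tr}S-\frac{80K+2}{\sqrt d}\ge-\alpha(\operatorname{Tr}S)_+-\epsilon.\qquad∎$$

Both theorems below hold on the event of Lemma 5. This event does not involve $b$, $lb$ or $ub$.

**Theorem 6 (Approximate and Exact Feasibility).** *Assume (10). With probability at least $1-e^{-\gamma k/\mathcal C}$, for every $X\succeq0$ there is a $k\times k$ matrix $Y\succeq0$ such that, for $i=0,\dots,m$:*

*(a) if $\epsilon>0$, then $\ |\langle PA_iP^\top,Y\rangle-\langle A_i,X\rangle|\le\operatorname{Tr}(X)\big(\alpha|\operatorname{Tr}A_i|+2\epsilon\|A_i\|_F\big)$;*

*(b) if $\epsilon=0$, then $\ \langle PA_iP^\top,Y\rangle=\langle A_i,\ X+2\alpha\operatorname{Tr}(X)I\rangle$.*

*Proof.* We may assume $\operatorname{Tr}X=1$.

(a) Let $\mathcal K\subseteq\mathbb R^{m+1}$ be the cone of vectors $(\langle PA_iP^\top,Y\rangle)_i$ with $Y\succeq0$. Let $\mathcal B$ be the compact convex set of vectors $(\langle A_i,X+tI\rangle+w_i)_i$ with $0\le t\le\alpha$ and $|w_i|\le\epsilon\|A_i\|_F$. If $\mathcal B$ missed the closure of $\mathcal K$, strict separation would give $S=\sum_i\zeta_iA_i$ with $PSP^\top\succeq0$ and

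$$\langle S,X\rangle+\alpha(\operatorname{Tr}S)_++\epsilon\sum_i|\zeta_i|\|A_i\|_F<0.$$

This contradicts (11). Now approximate a common point by a point of $\mathcal K$, to within $\epsilon\|A_i\|_F$ in coordinate $i$. Coordinates with $A_i=0$ vanish identically.

(b) Let $\mathcal L$ be the span of the data. The functionals $S\mapsto\langle PSP^\top,Y\rangle$ with $Y\succeq0$ form a convex cone in the dual of $\mathcal L$. Suppose that this cone does not contain $S\mapsto\langle S,X+2\alpha I\rangle$. Separation then gives a nonzero $S\in\mathcal L$ with $PSP^\top\succeq0$ and $\langle S,X+2\alpha I\rangle\le0$.

If $\operatorname{Tr}S\le0$, then (11) gives $S\succeq0$ and hence $S=0$. If $\operatorname{Tr}S>0$, then (11) gives $\langle S,X+2\alpha I\rangle\ge\alpha\operatorname{Tr}S>0$. Both cases are contradictory. ∎

Part (b) needs no bounds on the dual variables. If $(\mathcal P)$ has a feasible point of the form $X+2\alpha\operatorname{Tr}(X)I$ with $X\succeq0$, then $(\mathcal{RP})$ has an exactly feasible point with the same objective value.

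We can now state the main result.

**Theorem 7 (Approximate Optimality).** *Assume (10). With probability at least $1-e^{-\gamma k/\mathcal C}$, for every optimal $X^*$ of $(\mathcal P_\lambda)$ and every optimal $z^*$ of $(\mathcal{RD}_\lambda)$,*

$$\sigma(\mathcal{RP}_\lambda)-E\le\sigma(\mathcal P_\lambda)\le\sigma(\mathcal{RP}_\lambda),$$

*where $S^*=C-\sum_iz_i^*A_i$ and*

$$E=\operatorname{Tr}(X^*)\Big[\alpha(\operatorname{Tr}S^*)_++\epsilon\Big(\|C\|_F+\sum_{i=1}^m|z_i^*|\,\|A_i\|_F\Big)\Big].\tag{12}$$

*In particular, one may take*

$$E=\frac{\mathcal C\operatorname{Tr}(X^*)\operatorname{Tr}(S^*)}{\gamma k}\quad\text{if }\gamma k\ge\mathcal Cm,$$

*and the denominator may be replaced by $k$ if also $\gamma k\ge\mathcal Cm\ln k$.*

*Proof.* Apply Lemma 5 with $\zeta=(1,-z^*)$ and insert (11) into Proposition 1. For the last statement take $\epsilon=0$. In that case (11) forces $\operatorname{Tr}S^*\ge0$. ∎

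## 5. Projected Dimension and Computational Complexity

We now express these results in the norms used by earlier work.

**Corollary 1.** *Let $\epsilon\in(0,1]$. Each statement below holds with probability at least $1-e^{-\gamma k/\mathcal C}$.*

*(a) If the data matrices have rank at most $\varrho$ and $\gamma k\ge\mathcal C(\kappa+\sqrt\varrho/\epsilon)$, then $\Delta$ is at most the quantity (1).*

*(b) If (10) holds with $\alpha\le\epsilon$, then*

$$\Delta\le2\epsilon\operatorname{Tr}(X^*)\Big(\|C\|_*+\sum_i|z_i^*|\,\|A_i\|_*\Big),$$

*and the tolerance in Theorem 6(a) is at most $3\epsilon\operatorname{Tr}(X)\|A_i\|_*$.*

*Proof.* Use $|\operatorname{Tr}A|\le\sqrt{\operatorname{rank}A}\,\|A\|_F$ for (a), and $\max(|\operatorname{Tr}A|,\|A\|_F)\le\|A\|_*$ for (b). ∎

The tolerance in (b) is that of [3, Theorem 5.3]. For fixed density and failure probability, the dimension needed for it falls from $O(\epsilon^{-2}\ln R)$ to

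$$k=O\Big(\frac1\epsilon+\frac{\ln(1+\epsilon^2m)}{\epsilon^2}\Big),$$

which is always $O(m+1/\epsilon)$. For fixed $m$, it suffices to take $k=O(1/\epsilon)$ with $s=O(\ln(1/\epsilon))$ expected nonzeros per column. The sparse projector in [3] uses $O(\epsilon^{-1}\ln R)$ nonzeros per column.

Forming $PAP^\top$ takes $O(s^2\operatorname{nnz}(A)+k^2)$ expected operations. An interior point iteration on the projected problem takes $O(mk^3+m^2k^2+m^3)$ operations. For fixed $m$, the cost of an iteration thus falls from $O(\epsilon^{-6}\ln^3R)$ to $O(\epsilon^{-3})$.

## 6. Worst-Case Instances

Our first family adapts the hard spectrum for one-sided psd testing in [13]. For a unit vector $x\in\mathbb R^n$, let

$$C=I-xx^\top,\qquad A_1=xx^\top,\qquad b_1=1,\qquad ub_1=-lb_1=n.$$

Any further constraints are taken to be $0=0$. The optimal value is $0$, attained at $X^*=xx^\top$.

Let $\theta$ be the squared norm of the projection of $x$ onto the row space of $P$. The projected dual constraint reads $(1+z_1)\theta\le1$. Therefore

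$$\Delta=z_1^*=\min(n,\ 1/\theta-1),\qquad\operatorname{Tr}S^*\le n,\qquad\|C\|_F+|z_1^*|\|A_1\|_F\le\sqrt n+\Delta.\tag{13}$$

The values of $\theta$ for the $n$ coordinate vectors add up to at most $k$. So for any distribution of $P$, some coordinate vector $x$ has $\mathbb E\theta\le k/n$. For this choice,

$$\mathbb P\big[\Delta\ge n/(2k)-1\big]\ge1/2.\tag{14}$$

**Proposition 4.** *The bound (1) does not hold with the probability stated in [8, Theorem 11], even with $k$ in place of $k^5$.*

*Proof.* Fix $\gamma$, and take $\epsilon=1/6$ and $n=k^3$. By (13), the quantity (1) is at most $(k^{3/2}+\Delta)/2$. By (14), for large $k$ this is smaller than $\Delta$ with probability at least $1/2$. The stated failure probability is at most $8k^3e^{-ck\gamma^4/36}$, which tends to zero. ∎

The next result shows that no other choice of projector improves the orders in Theorem 7.

**Theorem 8 (Lower Bounds).** *Fix $k$, $m$, $\alpha\ge0$ and $\epsilon\in[0,1/2]$. Suppose that for every $n$ there is a random $k\times n$ matrix, with law independent of the data, for which the conclusion of Theorem 7 with error (12) holds with probability at least $2/3$ on every instance with $m$ constraints. Then:*

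*(a) $\alpha\ge1/(4k)$;*

*(b) $k\ge c\,\kappa(\epsilon,m)$;*

*(c) if $\epsilon=0$ and the matrix is the sparse projector with $\gamma<1$, then $\alpha\ge(1-\gamma)^{2k}/4$.*

*Proof.* (a) By (13) and (14), $(1-\epsilon)(n/(2k)-1)\le\alpha n+\sqrt n$. Divide by $n$ and let $n\to\infty$.

(b) We use the $\ell_1$-quotient property of Gaussian matrices [6, Chapter 11]. Let $\Gamma$ be a $k'\times m'$ matrix with independent $N(0,1/k')$ entries, where $m'\ge2k'$. With probability at least $1-e^{-c_2k'}$, every $w\in\mathbb R^{k'}$ equals $\Gamma u$ for some $u$ with

$$\|u\|_1\le K_5\sqrt{k'/\ln(em'/k')}\,\|w\|.$$

Let $k'$ be a fixed multiple of $k$ with $e^{-c_2k'}\le1/10$. If $m\le2k'$, then $\kappa\le2k'$ and we are done. Otherwise take $n=m$ and

$$\Lambda=1+4K_5\sqrt{k'/\ln(e(m-1)/k')}.$$

Let $O$ be a uniformly random orthogonal matrix with columns $o_i$. The kernel of $PO$ contains a uniformly distributed subspace of codimension $k'$. That subspace has the law of the kernel of a Gaussian $k'\times m$ matrix. The first column of such a matrix has norm at most $4$ with probability at least $15/16$, and the quotient property applies to the other columns.

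So with probability greater than $1/2$, there is $z\in\ker(PO)$ with $z_1=1$ and $\|z\|_1\le\Lambda$. Fix $O$ so that this holds with probability greater than $1/2$ over $P$. Consider the instance

$$C=0,\qquad A_i=\tfrac12(o_1o_i^\top+o_io_1^\top),\qquad b=e_1,$$

with dual bounds $|z_1|\le1$ and $|z_i|\le\Lambda$ for $i\ge2$. Its value is $0$, attained at $X^*=o_1o_1^\top$.

For the vector $z$ above, the slack $S^*=-\sum_iz_iA_i$ satisfies $PS^*P^\top=0$ and $\operatorname{Tr}S^*=-1$. Hence $z$ is optimal for the projected dual, and $\Delta=1$. Now (12) forces $\epsilon\Lambda\ge1$. Thus $\epsilon>0$ and $\ln(m/k')\le64K_5^2\epsilon^2k'$. It follows that

$$\ln(1+\epsilon^2m)\le\ln(1+\epsilon^2k')+\ln(m/k')\le(1+64K_5^2)\epsilon^2k'.$$

(c) In the first family, take $n=\lceil(1-\gamma)^{-k}\rceil$ and $x=(1,\dots,1)/\sqrt n$. With probability at least $1-1/e$, some column of $P$ is zero. Then $\theta\le1-1/n$, so $\Delta\ge1/n$. By (13), $\alpha\ge n^{-2}$. ∎

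For $\gamma\le1/2$, part (c) shows that the rate $O(1/k)$ with $\epsilon=0$ needs $\Omega(\ln k)$ expected nonzeros per column.

The exponent $\gamma k$ in the failure probability also has the right order for $\gamma\le1/2$. Take $n=m=1$, $C=0$, $A_1=b_1=1$ and dual bounds $\pm1$. With probability $(1-\gamma)^k$ we have $P=0$, and then $\Delta=1$ while $E=\epsilon$.

## 7. Conclusion

The loss caused by projecting an SDP consists of a trace term and a Frobenius term. For a projector of fixed density, the first has order $1/k$. The second disappears once $k$ exceeds a constant multiple of $m$, and Theorem 8 shows that both orders are optimal. This agrees with the observation in [8] that projection works well when there are few constraints.

Two limitations remain. When $\gamma\to0$, we do not determine the smallest admissible number of nonzeros per column as a function of $m$. Also, the bounds scale with $\operatorname{Tr}X^*$, so they do not explain the experiments of [8] on MAXCUT, where $\operatorname{Tr}X^*=m=n$.
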